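# A short proof of a corrected oracle theorem for adaptive Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Goldberg, Song and Kosorok introduced adaptive Q-learning for inference in two-stage dynamic treatment regimens with linear Q-functions. Their main theorem asserts that the second-stage estimator is strongly consistent, is asymptotically normal with an oracle covariance, and recovers the indifference hyperplane whenever that hyperplane has positive probability. We analyze the estimator by squaring its first-order condition. Under the original hypotheses (bounded treatment covariates, a margin condition and a nonsingular design), this gives strong consistency, exact identification of a subspace, and a linear expansion. The expansion shows that the theorem is false as printed, and determines what must be added. If the hyperplane has positive probability, the printed limit law and recovery with probability tending to one hold when the covariate values on the hyperplane span it. For a nonsingular score covariance they hold only then. If the hyperplane has probability zero, the printed limit law holds if and only if an explicit bias vector tends to zero.

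*AMS subject classifications:* Primary 62F12; secondary 62J07.

*Keywords and phrases:* Dynamic treatment regimes, first-order condition, oracle property, penalized estimation, Q-learning.

## 1. Introduction

A dynamic treatment regimen chooses each treatment in the light of the patient's history. Q-learning estimates such a regimen by a sequence of regressions that runs backward in time. Each regression passes a maximum over treatments to the preceding stage, and this maximum is not differentiable where two treatments are equally good. In a linear model, the ties form an "indifference hyperplane" of covariate values. When this hyperplane has positive probability, the usual normal approximation breaks down; see Robins [12].

Responses to this problem include the thresholding estimators of Moodie and Richardson [10] and Chakraborty et al. [1], and the adaptive confidence intervals of Laber et al. [8]. Song et al. [14] penalized the individual treatment effects and obtained normal limits for covariates with finite support. Goldberg, Song and Kosorok [4] extended that approach to continuous covariates, using weights from Goldberg and Kosorok [3]. The approach is discussed further by Goldberg et al. [5].

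The main result of [4] is its Theorem 4.3. The proof there has four parts: convergence of a localized objective to an extended-real-valued process, a tightness argument, the argmax theorem, and a second comparison of objective values for identification. The estimates of the penalty are referred to [3]. We know of no other proof, and of no published correction.

We give a short, self-contained argument that uses only the first-order condition. Squaring this equation bounds both the estimation error and the part of the penalty's subgradient that comes from the hyperplane. Consistency, the root-$n$ rate and identification all follow from that one bound. Projecting the same equation gives the limit distribution.

The printed theorem cannot be proved verbatim, because it fails in two ways. First, the observations on the hyperplane constrain the estimator only in the directions that they span. Second, the observations near the hyperplane can cause a bias of order $n^{-1/2}$. We give a counterexample of each kind. Our Theorem 4.1 adds no hypothesis to those of [4] and gives the correct limit. It yields the printed limit law in every case in which that law is true. It does the same for the printed identification claim when the score covariance is nonsingular. We also derive the first-stage limit.

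The ingredients have earlier sources. Proving exact zeros from first-order conditions is the method of Fan and Li [2] and Zou [16]. Lee et al. [9] and Vaiter et al. [15] develop it for model subspaces and manifolds. Knight and Fu [7] showed that a penalty of order $\sqrt n$ biases the limit; see also Hejný et al. [6]. The squaring step is the classical argument for the non-expansiveness of proximal maps, due to Moreau [11]. Our contribution is to apply these ideas to the $n$ random penalty terms of adaptive Q-learning, and to obtain the corrected statement.

Section 2 fixes the model, and Section 3 describes the estimator and the published claims. Section 4 contains the results and counterexamples, and Section 5 some closing comments. The proofs are in the Appendix.

## 2. Q-learning and non-regularity

We work in the setting of [4], with $n$ i.i.d. two-stage trajectories. At stage $t=1,2$ there are covariates $S_{t(1)}\in\mathbb R^{p_t}$ and $S_{t(2)}\in\mathbb R^{q_t}$, an action $A_t\in\{-1,1\}$, and a reward $R_t$. The working Q-function is $\theta_t'Z_t$, where
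$$
\theta_t=(\beta_t',\psi_t')',\qquad Z_t=(S_{t(1)}',A_tS_{t(2)}')'.
$$
The responses are
$$
Y_2=R_2,\qquad Y_1=R_1+\beta_2^{*\prime}S_{2(1)}+|\psi_2^{*\prime}S_{2(2)}|, \tag{1}
$$
and $\theta_t^*$ minimizes $E(Y_t-\theta_t'Z_t)^2$. Put
$$
\varepsilon_t=Y_t-\theta_t^{*\prime}Z_t,\qquad H_t=2E[Z_tZ_t'],\qquad \Omega_t=4E[\varepsilon_t^2Z_tZ_t'].
$$
As is implicit in [4], these expectations are finite. The model may be misspecified. We use only the normal equations $E[\varepsilon_tZ_t]=0$.

From now on, $\theta,\beta,\psi,Y,Z,\varepsilon,H,\Omega,p,q$ without a stage index refer to the second stage. We also write
$$
S=S_{2(2)},\qquad X=(0',S')'\in\mathbb R^{p+q},\qquad T=\psi^{*\prime}S=\theta^{*\prime}X.
$$
Sample means are denoted by $\mathbb P_n$, and $\operatorname{sign}(0)=0$.

Ordinary Q-learning fits the second stage by least squares, substitutes the result into (1), and regresses on $Z_1$. The absolute value in (1) is an obstacle to a normal limit under the condition

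**(NR)** $P(T=0)>0$.

The indifference hyperplane is $\{s:\psi^{*\prime}s=0\}$.

## 3. The adaptive estimator

Fix $\alpha\in(0,1/2)$ and a pilot estimator with $\hat\psi-\psi^*=O_p(n^{-1/2})$. The pilot may depend on the data in any way. Let
$$
h=n^{-\alpha},\qquad K_n(x)=h^{-1}(1-|x|/h)_+,\qquad k_i=K_n(\hat\psi'S_i).
$$
The weights of [4] are $\hat w_{ni}=\sqrt n\,k_i$. Thus the adaptive estimator $\tilde\theta=(\tilde\beta',\tilde\psi')'$ minimizes
$$
\sum_{i=1}^n(Y_i-\theta'Z_i)^2+\frac{\lambda_n}{\sqrt n}\sum_{i=1}^nk_i|\theta'X_i|, \tag{2}
$$
where the $\lambda_n$ are positive constants. The first-stage estimator $\tilde\theta_1$ is the least-squares coefficient of $\tilde Y_1=R_1+\tilde\beta'S_{2(1)}+|\tilde\psi'S|$ on $Z_1$.

We use three of the assumptions of [4].

**(A1)** $\|S\|\le M$ almost surely, for some constant $M$.

**(A2)** $P(0<|T|\le x)\le Cx$ for some constant $C$ and all $x>0$.

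**(B1)** $H_1$ and $H_2$ are positive definite.

In [4], (A2) is stated conditionally on $T\ne0$ and for small $x$, which changes only the constant. Two further assumptions are made there: (A3), that $\operatorname{Var}(S)$ is positive definite, and (B2), that each $\theta_t^*$ is interior to a compact parameter set. We need neither. We minimize over the whole space; by consistency, restricting to such compact sets changes none of the results.

For a subspace $U\subset\mathbb R^q$, let the rows of $\Pi$ be an orthonormal basis of $\mathbb R^p\times U$, and define
$$
J_U=\Pi'(\Pi H\Pi')^{-1}\Pi. \tag{3}
$$
This matrix does not depend on the basis, and $J_{\mathbb R^q}=H^{-1}$. Let $\Sigma_0=J_U\Omega J_U$, with $U=\operatorname{span}(\psi^*)$ under (NR) and $U=\mathbb R^q$ otherwise. For $\lambda_n$ bounded away from zero and infinity, Theorem 4.3 of [4] makes three claims.

**(C1)** $\tilde\theta\to\theta^*$ almost surely.

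**(C2)** $\sqrt n(\tilde\theta-\theta^*)\to_d N(0,\Sigma_0)$.

**(C3)** Under (NR), $P\{\tilde\psi\in\operatorname{span}(\psi^*)\}\to1$.

The theorem also paraphrases (C3) as an almost sure statement for all large $n$. We treat that stronger reading in Theorem 4.1(ii) and Remark 4.6.

## 4. Theoretical results

The behavior of $\tilde\theta$ is governed by a subspace and a deterministic vector:
$$
V=\{a\in\mathbb R^q:\ a'S=0\text{ almost surely on }\{T=0\}\},\qquad
b_n=E[K_n(T)\operatorname{sign}(T)X].
$$
We always have $\psi^*\in V$, and $V=\mathbb R^q$ when (NR) fails. By (A1) and (A2), $\|b_n\|\le MC$. Write
$$
J=J_V,\qquad W_n=2\sqrt n\,\mathbb P_n[\varepsilon Z].
$$
The central limit theorem gives $W_n\to_dN(0,\Omega)$.

**Theorem 4.1.** *Assume (A1), (A2) and (B1). Let $\lambda_n$ be bounded, with $\lambda_nn^\alpha\to\infty$. Then:*

*(i) $\tilde\theta\to\theta^*$ almost surely.*

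*(ii) $P(\tilde\psi\in V)\to1$. If also $\inf_n\lambda_n>0$ and $n^\alpha(\hat\psi-\psi^*)\to0$ almost surely, then almost surely $\tilde\psi\in V$ for all large $n$. The least-squares pilot satisfies this condition.*

*(iii) $\sqrt n(\tilde\theta-\theta^*)=J(W_n-\lambda_nb_n)+o_p(1)$. Consequently,*
$$
\sqrt n(\tilde\theta-\theta^*)+\lambda_nJb_n\to_dN(0,J\Omega J).
$$

The Appendix contains the proof. To compare this result with (C1)–(C3), consider the spanning condition

**(SP)** $V=\operatorname{span}(\psi^*)$.

Under (NR), it says that the law of $S$ given $T=0$ is not carried by a proper linear subspace of the indifference hyperplane. When $\psi^*=0$, it follows from (B1).

**Corollary 4.2.** *Assume (A1), (A2) and (B1), with $\lambda_n$ bounded away from zero and infinity. Then (C1) holds, and (C2) holds if and only if $Jb_n\to0$ and $J\Omega J=\Sigma_0$. Moreover:*

*(a) If (NR) and (SP) hold, then (C2) and (C3) hold.*

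*(b) If (NR) holds, (SP) fails and $\Omega$ is nonsingular, then (C2) and (C3) both fail.*

*(c) If (NR) fails, then (C2) holds if and only if $b_n\to0$.*

**Remark 4.3.** We have $b_n\to0$ whenever $P(0<|T|\le x)=o(x)$, and in particular when $S$ has finite support. Suppose instead that $T$ has a density $f$ in a punctured neighborhood of zero, and that $g(x)=f(x)E[X\mid T=x]$ has one-sided limits at zero. Then, for large $n$,
$$
b_n=\int_0^1(1-x)\{g(hx)-g(-hx)\}\,dx\ \longrightarrow\ \tfrac12\{g(0+)-g(0-)\}.
$$
So continuity of $g$ at zero suffices in (c).

The bias can also be removed by tuning. If $\lambda_n\to0$ and $\lambda_nn^\alpha\to\infty$, Theorem 4.1 gives the centered limit $N(0,J\Omega J)$ under (A1), (A2) and (B1) alone.

The next two examples satisfy every hypothesis of [4], including (A3) and (B2). Let $e_j$ denote the coordinate vectors. In both examples $\lambda_n=1$, the pilot is least squares, and
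$$
Y=A_2\,e_1'S+\varepsilon. \tag{4}
$$
Here $A_2$ is a fair sign and $\varepsilon$ is standard normal, independent of each other and of the history. The first stage and $S_{2(1)}$ are arbitrary, subject to (B1) and the moment conditions. Thus $\psi^*=e_1$ and $\Omega=2H$, and $H$ is block diagonal with lower block $2E[SS']$.

**Example 4.4 (an unpenalized direction).** Let $S$ be uniform on the four affinely independent points $e_1,-e_1,e_2,e_1+e_3$ of $\mathbb R^3$. Only $e_2$ lies on the hyperplane. Hence (NR) holds, $V=\operatorname{span}(e_1,e_3)$ and $b_n=0$. The submatrix of $E[SS']$ for coordinates $1$ and $3$ is $\frac14\begin{pmatrix}3&1\\1&1\end{pmatrix}$, so Theorem 4.1 gives
$$
\sqrt n\,e_3'\tilde\psi\to_dN(0,6).
$$
This contradicts both (C2) and (C3). The reason is visible in (2): with probability tending to one, the penalty is a multiple of $|e_2'\psi|$ and does not involve $e_3'\psi$.

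**Example 4.5 (a root-$n$ bias).** Let $S$ be uniform on $[0,1]^2$, so that (NR) fails. The $\psi$-block of $b_n$ tends to $(0,1/4)'$. The matrix $E[SS']$ has diagonal entries $1/3$ and off-diagonal entries $1/4$. Therefore
$$
\sqrt n(\tilde\psi-\psi^*)\to_d
N\left(\begin{pmatrix}9/14\\-6/7\end{pmatrix},\ \frac17\begin{pmatrix}48&-36\\-36&48\end{pmatrix}\right),
$$
which contradicts (C2).

The example also refutes the first assertion of Lemma 3.1 of [4], namely that $\max_{i:T_i\ne0}k_i=o_p(1)$. Here $0<\min_iT_i=O_p(n^{-1})$, so that maximum is $n^\alpha(1+o_p(1))$.

**Remark 4.6.** Root-$n$ consistency of the pilot does not suffice for almost sure identification. In model (4), let $S$ be uniform on $\{e_1,-e_1,e_2\}\subset\mathbb R^2$, so that (NR) and (SP) hold. Use the least-squares pilot, but replace it by $(1,1)'$ whenever the error of the $n$th trajectory exceeds its $(1-1/n)$-quantile. This pilot is root-$n$ consistent. By the second Borel–Cantelli lemma, the replacement occurs infinitely often. For those $n$ all weights vanish, and $\tilde\psi$ is the least-squares estimator. Once the design has full rank, that estimator almost surely lies outside $\operatorname{span}(\psi^*)$.

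**Remark 4.7.** Suppose that $\varepsilon\sim N(0,\sigma^2)$ is independent of $Z$. Then $\Omega=2\sigma^2H$. Since $JHJ=J$, taking $U=V$ in (3) gives
$$
J\Omega J=\Pi'\big(\sigma^{-2}\Pi E[ZZ']\Pi'\big)^{-1}\Pi .
$$
This is the information bound for the submodel $\psi\in V$. In case (a) of Corollary 4.2, we therefore recover the efficiency statement in Corollary 4.4 of [4].

We turn to the first stage. Put $\bar Z=(S_{2(1)}',\operatorname{sign}(T)S')'$ and $\Gamma=2E[Z_1\bar Z']$.

**Theorem 4.8.** *Assume (A1), (A2) and (B1). Let $\lambda_n$ be bounded, with $\lambda_nn^\alpha\to\infty$. Then*
$$
\sqrt n(\tilde\theta_1-\theta_1^*)+\lambda_nH_1^{-1}\Gamma Jb_n\to_d
N\big(0,\ H_1^{-1}\operatorname{Cov}\{2\varepsilon_1Z_1+2\Gamma J\varepsilon Z\}H_1^{-1}\big).
$$
*The centering term tends to zero if (SP) holds, if $b_n\to0$, or if $\lambda_n\to0$.*

Under (NR) and (SP), or when (NR) fails and $b_n\to0$, this is Theorem 4.6 of [4] with second-stage influence function $2J\varepsilon Z$. Display (22) of [4] gives that function with the opposite sign and, under (NR), without the leading factor $\Pi'$.

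## 5. Discussion

The observations play two different roles in the penalty. Those on the hyperplane have weights $k_i$ of order $n^\alpha$ and, under (NR), make up a fixed fraction of the sample. They impose the exact constraint $\psi\in V$. Those near the hyperplane can have equally large weights, but they make up a fraction of order at most $n^{-\alpha}$. Their total effect is the bounded shift $\lambda_nb_n$. Under (SP), this shift is asymptotically orthogonal to every direction that remains free. That is why the oracle conclusion survives in this case, although the weight lemma of [4] can fail.

The first-order condition keeps these two effects in separate terms, so no limiting process or argmax theorem is needed. As in [4], all limits are taken for a fixed distribution, and we make no claim of uniformity over distributions. We have not characterized (C3) in the degenerate case where (SP) fails and $\Omega$ is singular. Finally, the counterexamples concern the statements printed in [4]; we have not examined the results of [3] or [5].

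## Appendix A: Proofs

Let
$$
u=\sqrt n(\tilde\theta-\theta^*),\qquad L=\mathbb R^p\times V,\qquad H_n=2\mathbb P_n[ZZ'],\qquad F_n(x)=\mathbb P_n1\{0<|T|\le x\}.
$$
Since $\theta^*\in L$, the events $\{u\in L\}$ and $\{\tilde\psi\in V\}$ coincide. Applying the definition of $V$ to a basis shows that, almost surely, $X_i\perp L$ whenever $T_i=0$.

The function $F_n$ is nondecreasing, and $EF_n(x)\le Cx$ by (A2). So for random $x_n\ge0$ and constants $a_n>0$, Markov's inequality gives
$$
x_n=O_p(a_n)\quad\Longrightarrow\quad F_n(x_n)=O_p(a_n). \tag{5}
$$
Below, "eventually" means almost surely for all large $n$.

**Proof of Theorem 4.1.**

*Step 1: squaring the first-order condition.* By the strong law, $H_n\to H$. Hence (2) is eventually strictly convex and coercive, and has a unique minimizer. There zero is a subgradient. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials [13, Theorem 23.8]. So there are $s_i\in[-1,1]$, with $s_i\tilde\theta'X_i=|\tilde\theta'X_i|$, such that
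$$
H_nu+N_n=W_n-D_n, \tag{6}
$$
where
$$
N_n=\lambda_n\mathbb P_n[ksX1\{T=0\}],\qquad D_n=\lambda_n\mathbb P_n[ksX1\{T\ne0\}].
$$
If $T_i=0$, then $X_i\perp L$ and $u'X_i=\sqrt n\,\tilde\theta'X_i$. Therefore
$$
N_n\perp L,\qquad u'N_n=\lambda_n\mathbb P_n[k|u'X|1\{T=0\}]\ge0. \tag{7}
$$
Squaring (6) in the inner product given by $H_n^{-1}$ yields
$$
u'H_nu+2u'N_n+N_n'H_n^{-1}N_n=(W_n-D_n)'H_n^{-1}(W_n-D_n).
$$
The cross term is nonnegative. Hence, for a constant $c$ depending only on $H$, eventually
$$
\|u\|+\|N_n\|\le c\,\|W_n-D_n\|. \tag{8}
$$
Now $\|D_n\|\le\lambda_nM/h=o(\sqrt n)$, and $W_n=o(\sqrt n)$ almost surely by the strong law. This proves (i).

*Step 2: rate and identification.* The event $E_n=\{M\|\hat\psi-\psi^*\|\le h/2\}$ has probability tending to one. On $E_n$ we have $k_i\ge1/(2h)$ if $T_i=0$, and $k_i=0$ if $|T_i|>2h$. In particular, on $E_n$,
$$
\|D_n\|\le\lambda_nMh^{-1}F_n(2h). \tag{9}
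$$
So $D_n=O_p(1)$ by (5), and then $u$ and $N_n$ are $O_p(1)$ by (8).

The matrix $E[XX'1\{T=0\}]$ has kernel $L$. By the strong law for this matrix, there is a constant $\gamma>0$ such that eventually, for all $a\in L^\perp$,
$$
\gamma\|a\|^2\le\mathbb P_n[(a'X)^21\{T=0\}]\le M\|a\|\,\mathbb P_n[|a'X|1\{T=0\}].
$$
Take $a=u_\perp$, the projection of $u$ on $L^\perp$. Note that $u_\perp'X_i=u'X_i$ when $T_i=0$. By (7), on $E_n$,
$$
\frac{\gamma\lambda_n}{2Mh}\,\|u_\perp\|\ \le\ u'N_n\ \le\ \|N_n\|\,\|u_\perp\|. \tag{10}
$$
Since $\lambda_n/h\to\infty$ and $N_n=O_p(1)$, we get $u_\perp=0$ with probability tending to one.

Under the additional conditions in (ii), $E_n$ holds eventually. The law of the iterated logarithm gives $W_n=O(\sqrt{\log\log n})$ almost surely. Also $F_n(2h)\to0$ almost surely, because the strong law bounds its upper limit by $Cx$ for every rational $x>0$. By (8) and (9), $N_n=o(\lambda_n/h)$ almost surely, so (10) gives $u_\perp=0$ eventually. The least-squares error is $H_n^{-1}W_n/\sqrt n$, which is $o(h)$ almost surely. This proves (ii).

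*Step 3: projecting the first-order condition.* Define $J_n$ as $J$, with $H_n$ in place of $H$. Then $J_n\to J$ almost surely, $J_nN_n=0$, and $J_nH_nu=u$ when $u\in L$. Multiplying (6) by $J_n$ gives
$$
u=J(W_n-D_n)+o_p(1).
$$
It remains to show that $D_n=\lambda_nb_n+o_p(1)$. Put
$$
D_n^\circ=\lambda_n\mathbb P_n[K_n(T)\operatorname{sign}(T)X],\qquad
\delta_n=M\max\{\|\hat\psi-\psi^*\|,\|\tilde\psi-\psi^*\|\}=O_p(n^{-1/2}).
$$
The function $K_n$ is bounded by $h^{-1}$ and has Lipschitz constant $h^{-2}$. Hence $|k_i-K_n(T_i)|\le h^{-2}\delta_n1\{|T_i|\le2h\}$ on $E_n$. Moreover, $s_i=\operatorname{sign}(T_i)$ whenever $|T_i|>\delta_n$. So on $E_n$, by (5),
$$
\|D_n-D_n^\circ\|\le\lambda_nM\{h^{-2}\delta_nF_n(2h)+2h^{-1}F_n(\delta_n)\}=O_p(n^{\alpha-1/2})=o_p(1).
$$
Finally, $D_n^\circ$ is an average of i.i.d. vectors with mean $\lambda_nb_n$, and (A2) gives
$$
E\|D_n^\circ-\lambda_nb_n\|^2\le\frac{\lambda_n^2M^2C}{nh}\to0 .
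$$
This proves (iii). ∎

**Proof of Corollary 4.2.** Claim (C1) is Theorem 4.1(i). The sequence $\lambda_nJb_n$ is bounded. Along any subsequence on which it converges to a vector $m$, Theorem 4.1(iii) gives $u\to_dN(-m,J\Omega J)$. As $\inf_n\lambda_n>0$, this proves the criterion for (C2). Part (c) follows, since $J=H^{-1}$ when (NR) fails.

Under (SP), every $a\in L$ has the form $(\beta',r\psi^{*\prime})'$ with $r\in\mathbb R$. Then $a'X=rT$, and
$$
|a'b_n|=|r|\,E[K_n(T)|T|]\le|r|\,P(0<|T|\le h)\to0. \tag{11}
$$
Hence $Jb_n\to0$. If (NR) also holds, then $J\Omega J=\Sigma_0$, and (C3) is Theorem 4.1(ii). This proves (a).

For (b), choose a nonzero $a\in L$ orthogonal to $\mathbb R^p\times\operatorname{span}(\psi^*)$. Either (C2) or (C3) would imply $a'u\to_p0$. But $a'Ja>0$, so $Ja\ne0$. Every subsequential limit of $a'u$ is therefore normal with variance $a'J\Omega Ja>0$, a contradiction. ∎

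**Proof of Theorem 4.8.** By (1),
$$
\sqrt n(\tilde Y_1-Y_1)=\bar Z'u+\rho,\qquad \rho=\sqrt n\{|\tilde\psi'S|-\operatorname{sign}(T)\tilde\psi'S\}.
$$
Work on the event $\{\tilde\psi\in V\}$, whose probability tends to one. If $T_i=0$, then $\rho_i=0$. Otherwise $\rho_i=0$ unless $\tilde\psi'S_i$ and $T_i$ have opposite signs, in which case both have absolute value at most $\delta_n$. Thus $|\rho_i|\le2\sqrt n\,\delta_n1\{0<|T_i|\le\delta_n\}$. The Cauchy–Schwarz inequality and (5) give
$$
\|\mathbb P_n[\rho Z_1]\|\le2\sqrt n\,\delta_n\{\mathbb P_n\|Z_1\|^2\}^{1/2}F_n(\delta_n)^{1/2}=o_p(1).
$$
The first-stage normal equations therefore read
$$
2\mathbb P_n[Z_1Z_1']\,\sqrt n(\tilde\theta_1-\theta_1^*)=2\sqrt n\,\mathbb P_n[\varepsilon_1Z_1]+2\mathbb P_n[Z_1\bar Z']\,u+o_p(1).
$$
By the law of large numbers and Theorem 4.1(iii),
$$
\sqrt n(\tilde\theta_1-\theta_1^*)+\lambda_nH_1^{-1}\Gamma Jb_n=H_1^{-1}\sqrt n\,\mathbb P_n[2\varepsilon_1Z_1+2\Gamma J\varepsilon Z]+o_p(1).
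$$
The central limit theorem gives the stated limit. The last assertion follows from (11) and the boundedness of $b_n$ and $\lambda_n$. ∎

## References

[1] Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. *Statistical Methods in Medical Research* **19** 317–343.

[2] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96** 1348–1360.

[3] Goldberg, Y. and Kosorok, M. R. (2011). Comment on "Adaptive confidence intervals for the test error in classification." *Journal of the American Statistical Association* **106** 920–924.

[4] Goldberg, Y., Song, R. and Kosorok, M. R. (2013). Adaptive Q-learning. In *From Probability to Statistics and Back: High-Dimensional Models and Processes*. IMS Collections **9** 150–162.

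[5] Goldberg, Y., Song, R., Zeng, D. and Kosorok, M. R. (2014). Comment on "Dynamic treatment regimes: Technical challenges and applications." *Electronic Journal of Statistics* **8** 1290–1300.

[6] Hejný, I., Wallin, J., Bogdan, M. and Kos, M. (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.

[7] Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics* **28** 1356–1378.

[8] Laber, E. B., Qian, M., Lizotte, D. J., Pelham, W. E. and Murphy, S. A. (2010). Statistical inference in dynamic treatment regimes. arXiv:1006.5831.

[9] Lee, J. D., Sun, Y. and Taylor, J. E. (2013). On model selection consistency of regularized M-estimators. arXiv:1305.7477.

[10] Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: Correcting bias under the null. *Scandinavian Journal of Statistics* **37** 126–146.

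[11] Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* **93** 273–299.

[12] Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer, New York.

[13] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[14] Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2011). Penalized Q-learning for dynamic treatment regimes. arXiv:1108.5338.

[15] Vaiter, S., Peyré, G. and Fadili, J. M. (2014). Model consistency of partly smooth regularizers. arXiv:1405.1004.

[16] Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101** 1418–1429.
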